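\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{bm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\KL}{D_{KL}}
\newcommand{\argmax}{\operatorname*{arg\,max}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\noindent\textit{Proof:}\,}{\hfill$\square$\medskip}

\begin{document}

\title{The Price of an Unknown Horizon in Multiplayer Bernoulli Bandits with Private Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider information-asymmetric multiplayer bandits with Bernoulli rewards and fixed numbers of players and actions. We ask for the smallest factor within which an anytime policy can match any instance-wise regret bound that is attainable when the horizon $T$ is known. The bound may be stated on any class of instances, and must be at least one, nondecreasing and of at most linear growth. With a common reward the factor is $O(\log\log T)$. We show that private rewards make it exponentially larger. If actions are observed and the players share a random seed, it is $(\log T)^{2/3}$, up to a factor $\log\log T$. If actions are hidden and each player has at least three of them, it is $\Theta(\log T/\log\log T)$, so no general method improves on restarting. The lower bounds use explicit structured classes, and hold already for two players with four and nine joint arms respectively.
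\end{abstract}

\begin{IEEEkeywords}
Multiplayer bandits, information asymmetry, anytime algorithms, doubling trick, lower bounds
\end{IEEEkeywords}

\section{Introduction}

Many bandit algorithms take the horizon $T$ as an input \cite{lattimore2020}. The usual way to remove it is to restart on blocks of doubling length. This keeps a $\sqrt T$ bound but turns $\log T$ into $\log^2T$. Squaring the block length keeps $\log T$ \cite{auer2010} but loses the $\sqrt T$ guarantee. Besson and Kaufmann \cite{besson2018} study this tension for restart schedules. For a single learner, particular index policies have been made anytime at little or no cost \cite{degenne2016,lattimore2016}, although the horizon is known to matter for the tails of the regret \cite{salomon2014}.

In the information-asymmetric model of Chang, Jafarnia-Jahromi and Jain \cite{chang2022}, each of $M$ players controls one coordinate of a joint arm, and no messages are allowed during play. Actions are hidden in Problem~A, rewards are private in Problem~B, and both hold in Problem~C. The elimination algorithm of Chang and Lu \cite{chang2023} for Problem~B needs the horizon, as does its Bernoulli refinement by Nguyen, Parada and Chang \cite{nguyen2026}. The latter authors observe that doubling costs an extra $\log T$ and ask whether this factor is necessary. The same factor appears when doubling is applied in collision models \cite{lugosi2018}.

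If only a bound $c(\mu)\log T$ is to be kept, squaring already removes the extra factor. An algorithm, however, satisfies different bounds on different instances and time scales, and one would like to keep all of them. We call the factor that must be lost in doing so the \emph{price of an unknown horizon}. We show that it depends strongly on what the players observe. Samples collected for one horizon can be reused for the next, whereas agreement between the players may have to be paid for again at every time scale.

\textbf{Contributions.} Fix the numbers of players and actions. \textbf{Problem A} is effectively a single-agent problem and serves as our baseline: its price is $O(\log\log T)$. Our main results concern private rewards. For \textbf{Problem B}, we give a conversion, \texttt{mPlugIn-Repair}, that uses one shared random number and loses $O((\log T)^{2/3})$. We prove that the exponent $2/3$ is optimal. For \textbf{Problem C} with at least three actions per player, the price is $\Theta(\log T/\log\log T)$. On a structured class, a known-horizon regret of $O(\log T)$ must become $\Omega(\log^2T/\log\log T)$, unless the guarantee is given up on other instances. So for bounds that are at least logarithmic, the extra factor questioned in \cite{nguyen2026} can always be cut to $\log\log T$ in Problem~B, while in Problem~C nearly all of it can be necessary. The lower bounds apply to all policies, and not only to restart schemes.

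We borrow several tools. Rounding to a randomly shifted grid, and the intermediate-value argument showing that two independent runs must sometimes disagree, come from replicable learning \cite{impagliazzo2022}. Related random boundaries and topological obstructions appear for collision bandits in \cite{bubeck2020,liu2022}. Signalling by a deviation is taken from \cite{chang2023}. The lower bound for Problem~C uses the rectangle property from communication complexity \cite{kushilevitz1997}.

\section{Problem Setting and Preliminaries}\label{sec:setting}

There are $M\ge2$ players with $K\ge2$ actions each. Let $\cA=[K]^M$ and $N=K^M$. An instance is a vector $\mu\in[0,1]^{\cA}$, and the joint arm $\bm a$ yields $\mathrm{Bernoulli}(\mu_{\bm a})$ rewards. In \textbf{Problem A} there is one reward per round, seen by all, and the actions of others are hidden. In \textbf{Problem B} each player sees the joint arm and its own independent reward. In \textbf{Problem C} each player sees only its own action and its own independent reward.

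Players may share a random seed, and we regard private coins as part of it. Policies are defined on all observation sequences. With $\Delta_{\bm a}=\max_{\bm a'}\mu_{\bm a'}-\mu_{\bm a}$, the regret is $R_T(\pi,\mu)=\E\sum_{t\le T}\Delta_{\bm a_t}$. A \emph{pooled} policy is a single controller that sees $M$ independent rewards per round. It can imitate any policy for any of the three problems.

A \emph{guarantee} on a class $\cE\subseteq[0,1]^{\cA}$ is a function $G(\mu,T)\ge1$, for $\mu\in\cE$ and integers $T\ge1$, such that $G$ is nondecreasing in $T$ and $G/T$ is nonincreasing in $T$. It has \emph{growth} $\alpha\in(0,1]$ if $G/T^\alpha$ is nonincreasing. It is \emph{attainable} in a problem if for every $T$ some policy $\pi^T$ for that problem has $R_T(\pi^T,\mu)\le G(\mu,T)$ for all $\mu\in\cE$. The \emph{loss} of a single policy $\pi$ up to time $H$ is
\[
\operatorname{loss}_H(\pi,G)=\sup_{\mu\in\cE,\ T\le H}\frac{R_T(\pi,\mu)}{G(\mu,T)} .
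\]
The price in Problem $X$ is $\rho_X(H)=\sup_G\inf_\pi\operatorname{loss}_H(\pi,G)$. The supremum is over all classes and all guarantees attainable in Problem $X$, and the infimum is over policies for Problem $X$.

Below, $c$ and $C$ are positive constants that depend only on $K$, $M$ and $\alpha$, and may change from line to line. The same dependence is allowed in asymptotic notation and in the phrase ``$H$ large''.

\begin{theorem}\label{thm:main}
For fixed $K,M\ge2$ and $H$ large, the prices satisfy the bounds in Table~\ref{tab:main}, up to constant factors. Each upper bound is achieved by a policy that does not depend on $H$. Each lower bound is witnessed by a guarantee that does not depend on $H$.
\end{theorem}

\begin{table}[t]
\caption{The Price of an Unknown Horizon}
\label{tab:main}
\centering
\footnotesize
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|c|}
\hline
 & \textbf{Lower bound} & \textbf{Upper bound}\\
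\hline
\textbf{A} & -- & $\log\log H$\\
\hline
\textbf{B} & $(\log H)^{2/3}/\log\log H$ & $(\log H)^{2/3}$\\
\hline
\textbf{C} ($K\ge3$) & $\log H/\log\log H$ & $\log H/\log\log H$\\
\hline
\end{tabular}
\end{table}

This combines Theorems~\ref{thm:A}, \ref{thm:Bup}, \ref{thm:Blow}, \ref{thm:Cup} and \ref{thm:Clow}. We write $\KL$ for the Bernoulli Kullback--Leibler divergence and put $\psi(p)=\arcsin\sqrt p$.

\begin{lemma}[Standard estimates]\label{lem:std}
(a)~The mean $\hat p$ of $n$ independent $\mathrm{Bernoulli}(p)$ variables satisfies $\Prb(n\KL(\hat p,p)>x)\le2e^{-x}$.
(b)~$\KL(p,q)\ge p\log(p/q)-p$ and $\KL(p,q)\ge(\psi(p)-\psi(q))^2$.
(c)~For real $u_j,v_j$, the Bernoulli product laws with means $(\sin^2u_j)_j$ and $(\sin^2v_j)_j$ are within $(\sum_j(u_j-v_j)^2)^{1/2}$ in total variation.
(d)~Suppose two instances differ by at most $\delta$, and only on arms where both means lie in $[1/3,2/3]$. For any policy and any given past, the laws of the next $n$ rounds are within $2\delta\sqrt{Mn}$ in total variation.
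\end{lemma}

\begin{proof}
Part (a) is the Chernoff bound \cite[Cor.~10.4]{lattimore2020}. The first claim of (b) follows from $(1-p)\log(1-p)\ge-p$. The Hellinger affinity $A$ of $\mathrm{Bernoulli}(\sin^2u)$ and $\mathrm{Bernoulli}(\sin^2v)$ is at least $|\cos(u-v)|$, with equality for $u,v\in[0,\pi/2]$. The rest of (b) follows from $\KL\ge-2\log A$. For (c), affinities multiply and total variation is at most $\sqrt{1-A^2}$. Part (d) follows from $\KL(p,q)\le(p-q)^2/(q(1-q))$, the chain rule and Pinsker's inequality.
\end{proof}

\section{Problem A: Hidden Actions}\label{sec:A}

Let $G$ be attained on $\cE$ by pooled policies $\pi^1,\pi^2,\dots$. Our conversion never runs them on the real arms. It only asks which arm they would exhaust first.

A \emph{budget} is a vector $b=(b_{\bm a})$ of positive integers, with sum $|b|$. Run $\pi^{|b|}$ on an arbitrary instance $\nu$ until some arm $\bm a$ has been played $b_{\bm a}$ times, which happens within $|b|$ rounds. Let $p_{\bm a}(b,\nu)$ be the probability that this arm is $\bm a$. These probabilities sum to one, and
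\begin{equation}\label{eq:exit}
\Delta_{\bm a}\,b_{\bm a}\,p_{\bm a}(b,\mu)\le G(\mu,|b|)\qquad(\mu\in\cE).
\end{equation}

Choose nondecreasing integers $r_m$ and grid widths $w_m$, for $m\ge0$, with
\begin{equation}\label{eq:rm}
r_m\ge30MN^2\log(m+2),\quad w_m=(4MN^32^m)^{-1/2}.
\end{equation}
We view the recorded rewards of each arm as read from an i.i.d.\ sequence drawn in advance. Let $\hat\mu_{\bm a,m}$ be the mean of the first $r_m2^m$ entries for arm $\bm a$. For a shift $U\in[0,1)$, define the \emph{index}
\begin{equation}\label{eq:index}
z_{\bm a,m}=\lfloor\psi(\hat\mu_{\bm a,m})/w_m+U\rfloor .
\end{equation}
The rounding is there for Problem~B. In Problem~A we take $U=0$.

\begin{algorithm}[t]
\caption{\texttt{mPlugIn} for Problem A}\label{alg:A}
\small
\begin{algorithmic}[1]
\REQUIRE Policies $(\pi^T)$, sequence $(r_m)$, shift $U$
\STATE Set $m_{\bm a}\gets0$ for all $\bm a$. Play each arm $r_0$ times, in a fixed order.
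\LOOP
\STATE Put $b_{\bm a}=2^{m_{\bm a}}$ and $\tilde\mu_{\bm a}=\sin^2(w_{m_{\bm a}}z_{\bm a,m_{\bm a}})$ for all $\bm a$.
\STATE Select $\bm c=\argmax_{\bm a}p_{\bm a}(b,\tilde\mu)$, with lexicographic ties.
\STATE Increase $m_{\bm c}$ by one. Play $\bm c$ until it has $r_{m_{\bm c}}2^{m_{\bm c}}$ recorded rewards.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Budgets stay affordable]\label{lem:budget}
Fix $\mu\in\cE$ and $T$, and let $L=\lfloor\log_2T\rfloor+1$. Let $B_{\bm a}$ be the value of $2^{m_{\bm a}}$ after all selections of Algorithm~\ref{alg:A} that are made with $|b|\le T$. For every $U$, we have $B_{\bm a}\le2^L$ and $\Delta_{\bm a}\E B_{\bm a}\le31N\,G(\mu,T)$.
\end{lemma}

\begin{proof}
The first claim holds because only budgets of size at most $T$ are doubled.

\emph{Step 1 (A pathwise bound).} Suppose $\bm c$ is selected with $|b|\le T$, so that $p_{\bm c}(b,\tilde\mu)\ge1/N$. Write $\hat\mu=(\hat\mu_{\bm a,m_{\bm a}})_{\bm a}$. The experiment that defines $p_{\bm c}(b,\cdot)$ is a function of a seed and of $Mb_{\bm a}$ samples from each arm $\bm a$. Rounding moves $\psi(\hat\mu_{\bm a})$ by at most $w_{m_{\bm a}}$, and $\sum_{\bm a}Mb_{\bm a}w_{m_{\bm a}}^2=1/(4N^2)$. So Lemma~\ref{lem:std}(c) gives $p_{\bm c}(b,\hat\mu)\ge1/(2N)$. By data processing,
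\[
\KL\big(p_{\bm c}(b,\hat\mu),p_{\bm c}(b,\mu)\big)\le\kappa:=M\sum_{\bm a}b_{\bm a}\KL(\hat\mu_{\bm a},\mu_{\bm a}).
\]
Lemma~\ref{lem:std}(b) now gives $p_{\bm c}(b,\mu)\ge e^{-2N\kappa}/(2eN)$. Define
\[
\Xi_{\bm a}=\sup_{m\ge0}\exp\big(2MN2^m\KL(\hat\mu_{\bm a,m},\mu_{\bm a})\big).
\]
By \eqref{eq:exit}, $\Delta_{\bm c}b_{\bm c}\le2eNG(\mu,T)\prod_{\bm a}\Xi_{\bm a}$. Applying this to the last selection of $\bm c$, if there is one, we get
\begin{equation}\label{eq:path}
\Delta_{\bm c}B_{\bm c}\le1+4eNG(\mu,T)\prod_{\bm a}\Xi_{\bm a}.
\end{equation}

\emph{Step 2 (Expectation).} By Lemma~\ref{lem:std}(a) and \eqref{eq:rm}, if $15Ny\ge2$ then
\[
\Prb(\log\Xi_{\bm a}>y)\le2\sum_{m\ge0}(m+2)^{-15Ny}\le8e^{-10Ny}.
\]
The final bound is trivial for smaller $y\ge0$. Hence $\E\Xi_{\bm a}\le1+8/(10N-1)\le1+1/N$. The $\Xi_{\bm a}$ are independent, so their product has mean at most $e$. The claim follows from \eqref{eq:path}, since $G\ge1$ and $4e^2<30$.
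\end{proof}

\begin{theorem}\label{thm:A}
In Problem~A, Algorithm~\ref{alg:A} satisfies $R_T\le31N^2r_LG(\mu,T)$ for all $T$ and all $\mu\in\cE$. With the smallest $r_m$ allowed by \eqref{eq:rm}, its loss is $O(\log\log H)$.
\end{theorem}

\begin{proof}
The algorithm is a deterministic function of the common rewards, so every player can run it. A selection made by round $T$ has $|b|\le T$, because each arm $\bm a$ has already been played at least $b_{\bm a}$ times. Thus $\bm a$ is played at most $r_LB_{\bm a}$ times by round $T$. Apply Lemma~\ref{lem:budget} and sum over the arms.
\end{proof}

\section{Problem B: Private Rewards}\label{sec:B}

Each player $i$ now has its own means $\hat\mu^i_{\bm a,m}$ and indices $z^i_{\bm a,m}$. The team will follow the run of Algorithm~\ref{alg:A} on the data of player~1. Announcing every selection would take order $\log T$ signalling rounds. Instead we draw one shared $U$ uniformly from $[0,1)$, so that the indices usually coincide, and we signal only after a visible disagreement.

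In such a \emph{repair}, player~1 reveals one more binary digit of each of its current indices, starting from the least significant. If $u\ge0$ digits of $z^1_{\bm a,m}$ have been revealed, the \emph{working index} of player $i$ is an integer nearest to $z^i_{\bm a,m}$ among those congruent to $z^1_{\bm a,m}$ modulo $2^u$. The count $u$ starts from zero for each pair $(\bm a,m)$.

\begin{algorithm}[t]
\caption{\texttt{mPlugIn-Repair} for Problem B}\label{alg:B}
\small
Run Algorithm~\ref{alg:A}, with lines 3--4 replaced as follows. Rewards received in these steps are not recorded.
\begin{algorithmic}[1]
\STATE Each player $i$ computes a selection $\bm c^i$ from its working indices.
\STATE Each player $i$ plays the $i$th coordinate of $\bm c^i$.
\STATE All players repeat their actions, except that player~1 changes its action if the last joint arm was not $\bm c^1$.
\IF{player 1 changed its action}
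\STATE \textbf{Repair:} with its next $M+N$ actions, player~1 spells out $\bm c^1$ and the next digit of $z^1_{\bm a,m_{\bm a}}$ for each $\bm a$. The others play 1.
\ENDIF
\STATE All players now know $\bm c^1$, and select $\bm c=\bm c^1$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:Bup}
Let $G$ be attainable on $\cE$ by pooled policies. In Problem~B, Algorithm~\ref{alg:B} satisfies, for all $T$ and all $\mu\in\cE$,
\begin{equation}\label{eq:Bup}
R_T\le62N^2r_L\,G(\mu,T)+C\sum_{m=0}^{L}r_m^{-1/2}.
\end{equation}
With $r_m=\lceil30MN^2(m+2)^{2/3}\rceil$, its loss is $O((\log H)^{2/3})$. If $G(\mu,T)\ge\log T$ throughout, the smallest $r_m$ allowed by \eqref{eq:rm} gives loss $O(\log\log H)$.
\end{theorem}

\begin{proof}
The selections are those of Algorithm~\ref{alg:A} on the data of player~1, so Lemma~\ref{lem:budget} applies. A selection without a repair adds two plays of the selected arm. Apart from selections with a repair, arm $\bm a$ is therefore played at most $r_LB_{\bm a}+2\log_2B_{\bm a}\le2r_LB_{\bm a}$ times. This gives the first term.

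A selection with a repair takes $M+N+2$ rounds. It occurs only if the working index of some player $i$ differs from $z^1_{\bm a,m}$ for some current pair $(\bm a,m)$. Charge the repair to $(i,\bm a,m)$, and let $D=|z^i_{\bm a,m}-z^1_{\bm a,m}|$. The working index is correct once $2^u>2D$, so the triple is charged at most $2D$ times.

For real $x,y$ we have $\E|\lfloor x+U\rfloor-\lfloor y+U\rfloor|=|x-y|$. By Lemma~\ref{lem:std}(a,b), $\E(\psi(\hat\mu^i_{\bm a,m})-\psi(\mu_{\bm a}))^2\le2/(r_m2^m)$. Therefore
\[
\E D\le\frac{2}{w_m}\sqrt{\frac{2}{r_m2^m}}\le6\sqrt{\frac{MN^3}{r_m}}.
\]
Here $D$ is defined from the reward sequences whether or not the pair $(\bm a,m)$ is reached, so no conditioning is involved. Summing over $i$, $\bm a$ and $m\le L$ proves \eqref{eq:Bup}. The two consequences follow from $L=O(\log(eT))$ and $G\ge1$.
\end{proof}

\textbf{Hard instances.} One construction serves for both Problems B and C. For $\theta\in[1/3,1/2]$, the \emph{base instance} gives mean $\theta$ to a set of \emph{plain} arms. The remaining arms are \emph{costly}.
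\begin{itemize}
\item In Problem~B the plain arms are $(1,\dots,1)$ and $(2,\dots,2)$. Costly arms have mean $0$.
\item In Problem~C, with $K\ge3$, an arm is plain if $a_1,a_2\in\{1,2\}$. A costly arm has mean $1/4$ if $a_1=1$, and $1/8$ otherwise.
\end{itemize}
Write $\Prb_\theta$ for probabilities under the base instance. For $s\in\{1,2\}$, let $\cA_s$ be the set of plain arms with $a_1=a_2=s$.

Put $\eps_k=1/k!$. A \emph{node of level} $k\ge5$ is a number
\[
\theta=\frac13+\sum_{j=5}^k\xi_j\eps_j,\qquad \xi_j\in\{1,\dots,j-2\}.
\]
Its \emph{label} $s(\theta)$ is $1$ if $\xi_k$ is odd, and $2$ otherwise. Since $\sum_{i>j}(i-1)\eps_i=\eps_j$, any nonempty tail $\sum_{i>j}\xi_i\eps_i$ lies in $[\eps_{j+1},\eps_j-\eps_{j+1}]$. Hence nodes lie in $[1/3,1/2]$ and determine their digits. Also, for $l\ge j$, a node of level $j$ is at distance at least $\eps_{\min(l,j+1)}$ from every other node of level at most $l$.

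The class $\cE$ consists of two kinds of instances.
\begin{itemize}
\item A \emph{tied instance} is a base instance with some $\gamma\in[0,1/6]$ added to the means on $\cA_1\cup\cA_2$.
\item The \emph{marked instance} of a level-$k$ node $\theta$ is its base instance with $g_k=\eps_{k+1}/4$ added to the means on $\cA_{s(\theta)}$.
\end{itemize}
On a marked instance, the digits of $\theta$ reveal the best arm long before the gap $g_k$ can be detected.

Let $\sigma_k=\sum_{i\le k}1/i$ and define the integers $n_k=64\sigma_k(k!)^2$. The ratio $n_{k+1}/n_k=(k+1)^2+(k+1)/\sigma_k$ increases with $k$ and is at most $(k+1)^3$. Fix $\alpha\in(0,1]$ and set
\[
\phi_k(T)=n_k\max\{1,(T/n_{k+1})^\alpha\},\quad \ell_T=3/\alpha+\log T.
\]
Let $\chi_T=1$ if $\alpha=1$, and $\chi_T=\log\ell_T$ otherwise.

\begin{lemma}[Known horizon]\label{lem:known}
Let $G_0(T)=C\chi_T$ in Problem~B and $G_0(T)=C\chi_T\ell_T$ in Problem~C, with $C$ large enough. Put $G=G_0(T)$ on tied instances, and $G=G_0(T)+2g_j\phi_j(T)$ on marked instances of level $j$. Then $G$ is a guarantee of growth $\alpha$, attained by deterministic policies.
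\end{lemma}

\begin{proof}
The growth condition is clear for $\phi_j$. It holds for $G_0$ because the derivative of $\log G_0$ with respect to $\log T$ is at most $2/\ell_T\le\alpha$.

\emph{Step 1 (Checkpoints).} If $T<n_5$ we use no checkpoints. Otherwise let $k$ be the largest level with $n_k\le T$. The checkpoints are $k$ and $k-1$ and, if $\alpha<1$, the levels $k-1-\lceil(1-\alpha)^{-i}\rceil$ for $i\ge0$. Levels below $5$ are dropped. As $k\le\log T$, there are $O(\chi_T)$ checkpoints.

For $5\le l<k$, the first checkpoint $l'\ge l$ satisfies $l'-l\le\alpha(k-1-l)$. Since the ratios $n_{i+1}/n_i$ increase, $n_{l'}/n_l\le(n_k/n_{l+1})^\alpha$. Thus
\begin{equation}\label{eq:cover}
n_{l'}\le\phi_l(T)\ \ (5\le l\le k),\qquad T\le\phi_l(T)\ \ (l>k).
\end{equation}

\emph{Step 2 (The policy).} Each player holds a label, initially $1$, and plays it in every \emph{working} round. After $n_l$ working rounds, for each checkpoint $l$, player~1 averages its rewards from these rounds. It adopts the label of a nearest node of level at most $l$, and announces it.

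In Problem~B an announcement takes one round, in which player~1 plays its label. The others then adopt it. In Problem~C, player~1 plays its label for $\lceil128\log(eT)\rceil$ rounds while player~2 plays $3$. Player~2 adopts label $1$ if its average reward in these rounds exceeds $3/16$, and label $2$ otherwise. By Hoeffding's inequality it errs with probability at most $1/T$. The other players always play $1$.

Announcement rounds, and working rounds after a misheard announcement, cost at most $G_0(T)$ in expectation. On a tied instance there is no other regret.

\emph{Step 3 (Marked instances).} Let $\theta$ have level $j$. The remaining regret is at most $g_j$ times the number of working rounds in which player~1 holds the wrong label. If $T<n_j$, this number is at most $\phi_j(T)$. So assume $j\le k$.

Consider a checkpoint $l\ge j$ and put $\delta=\eps_{\min(l,j+1)}\ge4g_j$. Rewards in working rounds have conditional means in $[\theta,\theta+g_j]$. A wrong label requires their average to be at least $\delta/2$ away from $\theta$. By the Azuma--Hoeffding inequality, this has probability at most
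\[
2e^{-n_l\delta^2/8}\le2(l+1)^{-4(l-j+1)},
\]
where we used $(l!\,\delta)^2\ge(l-j+1)/2$ and $\sigma_l\ge\log(l+1)$. By \eqref{eq:cover}, such an error lasts for at most
\[
\phi_{l+1}(T)\le\frac{n_{l+1}}{n_j}\phi_j(T)\le(l+1)^{3(l-j+1)}\phi_j(T)
\]
working rounds. At most $\phi_j(T)$ working rounds precede the first checkpoint $l\ge j$. The expected total is at most $\phi_j(T)(1+2\sum_{i\ge1}6^{-i})\le2\phi_j(T)$.
\end{proof}

\textbf{What an anytime policy must do.} A policy that knows $T$ announces a label at only a few levels. We now show that an anytime policy has to follow the label at every level in a long range.

Given $H$, define $J$ by $n_{J+1}\le H<n_{J+2}$, so that $J=\Theta(\log H/\log\log H)$. Call a level $k$ \emph{active} if $J/2\le k\le J$. Let $c_0=10^{-10}$ and $1\le\rho\le c_0J$. A policy is \emph{$\rho$-responsive} if $R_T\le\rho\,G(\mu,T)$ for all $T\le H$ and all marked instances of active level. Put
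\[
\Lambda=\lceil5000\rho\rceil,\quad t_k=\Lambda n_k,\quad I_k=\{t_{k-1}+1,\dots,t_k\}.
\]
For active $k$ we have $\Lambda\le10^{-5}k$, $t_k\le n_{k+1}\le H$ and $|I_k|\ge t_k/2$. As $H\to\infty$, uniformly in $\rho$ and in active $k$,
\begin{equation}\label{eq:small}
\eps_{k+1}\sqrt{Mt_k}\to0,\qquad \eps_k\sqrt{Mt_{k-1}}\to0,
\end{equation}
because both quantities are $O(\sqrt{\log k/k})$.

Fix an active $k$. Let $Y_k$ be the number of costly arms played in $I_k$. Let $E_s$ be the event that the joint arm lies in $\cA_s$ in at least three quarters of the rounds of $I_k$. A \emph{history} $h$ consists of the seed and of all rewards through round $t_{k-1}$. Two level-$k$ nodes $\theta_0$ and $\theta_1=\theta_0+\eps_k$ are \emph{siblings}. Their labels $s_0$ and $s_1$ differ.

\begin{lemma}[Common good histories]\label{lem:good}
Let $H$ be large, let the policy be $\rho$-responsive, and let $\theta_0,\theta_1$ be siblings of active level $k$. Call $h$ \emph{good} if $\Prb_{\theta_i}(E_{s_i}\mid h)\ge3/4$ for $i=0,1$. There is a measure $Q$ that gives mass at least $0.9$ to the good histories and is at most the law of $h$ under $\Prb_\theta$ for every $\theta\in[\theta_0,\theta_1]$.
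\end{lemma}

\begin{proof}
On the marked instance of $\theta_i$, the guarantee at time $t_k$ is $G_0(t_k)+2g_kn_k\le3g_kn_k$. Each round outside $\cA_{s_i}$ costs at least $g_k$. By Markov's inequality, $E_{s_i}$ fails with probability at most $3\rho n_k/(t_k/8)<0.005$. Lemma~\ref{lem:std}(d) and \eqref{eq:small} transfer this to the base instance, giving $\Prb_{\theta_i}(E_{s_i})\ge0.99$. So the $i$th condition on $h$ fails with $\Prb_{\theta_i}$-probability at most $0.04$.

Let $Q$ be the minimum of the laws of $h$ under $\theta_0$ and $\theta_1$. Its total mass is at least $0.98$, by Lemma~\ref{lem:std}(d) and \eqref{eq:small}. Hence the good histories have mass at least $0.9$. As a function of $\theta$, the likelihood of a fixed $h$ is a constant times $\theta^x(1-\theta)^y$ for some $x,y\ge0$. This is log-concave, so its minimum over $[\theta_0,\theta_1]$ is attained at an endpoint.
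\end{proof}

\begin{lemma}[Forced disagreement]\label{lem:disagree}
In Problem~B, for every good $h$ there is an interval in $[\theta_0,\theta_1]$ of length $\omega_k=1/(16\sqrt{Mt_k})$ on which $\Prb_\theta(Y_k\ge1\mid h)\ge1/8$.
\end{lemma}

\begin{proof}
All probabilities are conditional on $h$. Generate the rewards in $I_k$ from independent $\mathrm{Bernoulli}(\theta)$ coins $X^i_t$: player $i$ receives $X^i_t$ on a plain arm and $0$ otherwise. Let $Z$ indicate that player~1 plays action $1$ in more than half of $I_k$. The continuous function $\Prb_\theta(Z=1)$ is at least $3/4$ at one endpoint and at most $1/4$ at the other. So it equals $1/2$ at some $\theta^*$. Put $f=\Prb_{\theta^*}(Y_k\ge1)$.

For $i=1,2$, run player $i$ through $I_k$ on fictitious feedback. After each round $t$, tell it that everyone chose the same action as it did, and that its reward was $X^i_t$. Let $Z_i$ indicate that it plays action $1$ in more than half of these rounds. Each $Z_i$ depends only on the coins of player $i$, so $Z_1$ and $Z_2$ are independent.

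If $Y_k=0$, the fictitious feedback is the true feedback, by induction on $t$, and so $Z_1=Z_2=Z$. Under $\theta^*$, therefore, $Z_1$ takes each value with probability at least $1/2-f$. By independence,
\[
f\ge\Prb_{\theta^*}(Z_1\ne Z_2)\ge1/2-f .
\]
Thus $f\ge1/4$. By Lemma~\ref{lem:std}(d), the probability of $Y_k\ge1$ stays at least $1/8$ within distance $\omega_k$ of $\theta^*$. Finally, $\omega_k\le\eps_k/2$, so there is room on one side of $\theta^*$.
\end{proof}

\begin{theorem}\label{thm:Blow}
In Problem~B, let $G$ be as in Lemma~\ref{lem:known}, let $H$ be large and let $1\le\rho\le c_0J$. Every $\rho$-responsive policy has, on some tied instance,
\begin{equation}\label{eq:Blow}
R_H\ge\frac{c\log H}{\sqrt\rho\,(\log\log H)^{3/2}} .
\end{equation}
Consequently every policy has loss at least $c(\log H)^{2/3}/\log\log H$ if $\alpha=1$, and at least $c(\log H)^{2/3}/(\log\log H)^{5/3}$ if $\alpha<1$.
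\end{theorem}

\begin{proof}
Let $\theta$ be a node of level $J+1$ with independent uniform digits. Fix an active $k$ and condition on $\xi_5,\dots,\xi_k$. With probability at least $1/2$ we have $\xi_k\le k-3$. In that case the level-$k$ truncation $\theta_0$ of $\theta$ has the sibling $\theta_1=\theta_0+\eps_k$.

Split $[\theta_0,\theta_1]$ into $k+1$ cells of length $\eps_{k+1}$. Then $\theta$ lies in each of the $k-1$ inner cells with probability at least $1/(k-1)$. By \eqref{eq:small}, $\omega_k/\eps_{k+1}\to\infty$. So any subinterval of length $\omega_k$ contains at least $\omega_k/(2\eps_{k+1})$ inner cells, and contains $\theta$ with probability at least $\omega_k/(2\eps_k)$.

The measure $Q$ of Lemma~\ref{lem:good} depends only on $\xi_5,\dots,\xi_k$. We integrate Lemma~\ref{lem:disagree} against it and average over the digits:
\[
\E\big[\Prb_\theta(Y_k\ge1)\big]\ge\frac12\cdot0.9\cdot\frac18\cdot\frac{\omega_k}{2\eps_k}\ge\frac{c}{\sqrt{\rho\log J}} .
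\]
The windows $I_k$ are disjoint, and a costly arm has gap at least $1/3$. Summing over the active levels, the average of $R_H$ over these base instances is at least $cJ/\sqrt{\rho\log J}$. Base instances are tied, so \eqref{eq:Blow} follows.

For an arbitrary policy, let $\rho$ be the maximum of $1$ and its loss. If $\rho>c_0J$ we are done. Otherwise the policy is $\rho$-responsive, and the left side of \eqref{eq:Blow} is at most $C\rho\chi_H$. Solving for $\rho$ gives the claims.
\end{proof}

\begin{remark}[The trade-off in \eqref{eq:Bup}]
For $0<x<2/3$, taking $r_m$ of order $(m+2)^x$ gives $R_T=O((\log T)^xG+(\log T)^{1-x/2})$ for $T\ge2$, with constants depending on $x$. The exponent $1-x/2$ cannot be lowered. Indeed $G\ge\log H$ on marked instances of active level, so a policy with a smaller exponent would be $O((\log H)^x)$-responsive and would contradict \eqref{eq:Blow}.
\end{remark}

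\section{Problem C: Hidden Actions and Private Rewards}\label{sec:C}

The upper bound is the usual restart argument, with a schedule slightly faster than doubling.

\begin{theorem}\label{thm:Cup}
Let $(\pi^T)$ attain $G$ in Problem~C. Running $\pi^{1!},\pi^{2!},\pi^{3!},\dots$ on consecutive blocks has loss $O(\log H/\log\log H)$.
\end{theorem}

\begin{proof}
If round $T\le H$ lies in block $k$, then $(k-1)!\le T$, so $k=O(\log H/\log\log H)$. Each earlier block costs at most $G(\mu,T)$. The current one costs at most $G(\mu,kT)\le kG(\mu,T)$.
\end{proof}

Algorithm~\ref{alg:B} does better because a disagreement is seen at once. In the hard instances for Problem~C, a disagreement can go unnoticed for an entire window. It must therefore be made polynomially unlikely, and the next lemma shows that this takes order $\log H$ costly rounds.

\begin{lemma}[Cut and paste]\label{lem:paste}
In Problem~C with $K\ge3$, let $H$ be large and let the policy be $\rho$-responsive. Let $\theta_0,\theta_1$ be siblings of active level $k$, and put $d_k=(\log t_k)/500$. Then either $\Prb_{\theta_i}(Y_k>d_k)\ge1/20$ for some $i\in\{0,1\}$, or some tied instance has $R_{t_k}\ge t_k^{1/5}/128$.
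\end{lemma}

\begin{proof}
Write $d=d_k$ and suppose the first alternative fails. By Markov's inequality, for each $i$ the histories with $\Prb_{\theta_i}(Y_k>d\mid h)>1/4$ have $Q$-mass at most $1/5$. By Lemma~\ref{lem:good}, the histories satisfying
\begin{equation}\label{eq:quiet}
\Prb_{\theta_i}\big(E_{s_i}\cap\{Y_k\le d\}\mid h\big)\ge1/2\qquad(i=0,1)
\end{equation}
have $Q$-mass at least $1/2$. Fix such an $h$.

\emph{Step 1 (Comparison with a product law).} Let $v_1,v_2\in\{0,1\}^{I_k}$ be the rewards of players 1 and 2. Given $h$, each of these players' actions is a function of its own earlier rewards. The mean of an arm depends only on these two actions. Let $\beta_\theta$ be the i.i.d.\ $\mathrm{Bernoulli}(\theta)$ law on $\{0,1\}^{I_k}$. On a plain round the rewards have the same likelihood as under $\beta_\theta$. On a costly round, each of the two likelihoods changes by a factor in $[1/4,4]$. Since $16<e^3$,
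\begin{equation}\label{eq:product}
e^{-3Y_k}\le\frac{\Prb_\theta(v_1,v_2\mid h)}{\beta_\theta(v_1)\beta_\theta(v_2)}\le e^{3Y_k}.
\end{equation}

\emph{Step 2 (A rectangle of disagreement).} Let $V_1$ be the set of $v_1$ on which player~1 plays $s_0$ in at least three quarters of $I_k$ and uses actions outside $\{1,2\}$ at most $d$ times. Define $V_2$ in the same way for player~2 and the label $s_1$. By \eqref{eq:quiet} and \eqref{eq:product},
\[
\beta_{\theta_0}(V_1)\ge e^{-3d}/2,\qquad\beta_{\theta_1}(V_2)\ge e^{-3d}/2 .
\]
By the Cauchy--Schwarz inequality,
\begin{align*}
\beta_{\theta_1}(V_2)^2&\le\beta_{\theta_0}(V_2)\Big(1+\frac{\eps_k^2}{\theta_0(1-\theta_0)}\Big)^{|I_k|}\\
&\le\beta_{\theta_0}(V_2)\,e^{5t_k\eps_k^2}.
\end{align*}
On $V_1\times V_2$ we have $Y_k\le2d$, because a costly round requires player 1 or 2 to leave $\{1,2\}$. Using \eqref{eq:product} again,
\[
\Prb_{\theta_0}(V_1\times V_2\mid h)\ge\tfrac18e^{-15d-5t_k\eps_k^2}\ge\tfrac18t_k^{-1/20}.
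\]
For the last step, $15d=0.03\log t_k$ and $5t_k\eps_k^2=320\Lambda\sigma_k\le0.02\log t_k$. The latter follows from $\Lambda\le10^{-5}k$, $\sigma_k\le2\log k$ and $t_k\ge k^k$.

\emph{Step 3 (An undetectable penalty).} On $V_1\times V_2$, we have $(a_1,a_2)=(s_0,s_1)$ in at least $|I_k|/2\ge t_k/4$ rounds. Integrating over $h$, the event that this pair is played at least $t_k/4$ times in $I_k$ has $\Prb_{\theta_0}$-probability at least $t_k^{-1/20}/16$.

Now take the tied instance with parameters $\theta_0$ and $\gamma=t_k^{-3/4}$. By Lemma~\ref{lem:std}(d), the probability changes by at most $2\sqrt M\,t_k^{-1/4}$, so it is still at least $t_k^{-1/20}/32$. Since $s_0\ne s_1$, each such round costs $\gamma$. Hence $R_{t_k}\ge(\gamma t_k/4)\,t_k^{-1/20}/32=t_k^{1/5}/128$.
\end{proof}

\begin{theorem}\label{thm:Clow}
In Problem~C with $K\ge3$, let $G$ be as in Lemma~\ref{lem:known}, let $H$ be large and let $1\le\rho\le c_0J$. Every $\rho$-responsive policy has, on some tied instance,
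\begin{equation}\label{eq:Clow}
R_H\ge\frac{c\log^2H}{\log\log H}.
\end{equation}
Consequently every policy has loss at least $c\log H/\log\log H$ if $\alpha=1$, and at least $c\log H/(\log\log H)^2$ if $\alpha<1$.
\end{theorem}

\begin{proof}
For active $k$ we have $\log t_k\ge k\log k\ge c\log H$. So if the second alternative of Lemma~\ref{lem:paste} ever holds, then \eqref{eq:Clow} follows. Assume that the first alternative holds for all siblings of active level.

We choose a node $\theta$ of level $J$ digit by digit. Set $\xi_j=1$ for $j<J/2$. At each active level $k$, the choices $\xi_k=1$ and $\xi_k=2$ give siblings. Choose one whose node $\theta^{(k)}$ satisfies $\Prb_{\theta^{(k)}}(Y_k>d_k)\ge1/20$.

The final node satisfies $|\theta-\theta^{(k)}|\le2\sum_{j>k}\eps_j\le4\eps_{k+1}$. By Lemma~\ref{lem:std}(d) and \eqref{eq:small}, $\Prb_\theta(Y_k>d_k)\ge1/40$ for every active $k$. A costly arm has gap at least $1/12$, so on the base instance of $\theta$,
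\[
R_H\ge\sum_{k\text{ active}}\frac{d_k}{480}\ge cJ\log H .
\]
This is \eqref{eq:Clow}. A policy with loss at most $c_0J$ is $c_0J$-responsive. Dividing \eqref{eq:Clow} by $G_0(H)=O(\chi_H\log H)$ therefore gives the bounds on the loss.
\end{proof}

\section{Discussion and Conclusion}

With the number of joint arms fixed, the information structure determines what the horizon is worth. Under a common reward, oversampling by a factor $\log\log T$ is enough to do without it. Under private rewards and visible actions, oversampling by $r$ leaves a disagreement at a fraction of about $r^{-1/2}$ of the $\log T$ time scales. Balancing $r$ against $\log T/\sqrt r$ gives the exponent $2/3$. When actions are also hidden, oversampling by up to a small multiple of $\log T/\log\log T$ does not spare the team from paying for agreement at every scale.

\textbf{Scope.} The upper bounds hold for every class of Bernoulli instances, including the whole cube. Their constants in Problems A and B are polynomial in $M$ and $K^M$, and we do not claim that the probabilities $p_{\bm a}$ can be computed efficiently. The lower bounds use a purpose-built class, and the large regret occurs on instances with tied optimal arms. They rule out a better general conversion. They do not say that the standard gap-dependent bound on the whole cube requires a known horizon. The exponents $2/3$ and $1$ do not rely on guarantees that grow linearly, since they persist for every fixed growth $\alpha>0$.

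\textbf{Open questions.} A factor $\log\log H$ separates our bounds for Problem~B. In Problem~C, the proof uses a third action to make the plain arms a product set with costly arms outside it. We do not know the price for two players with two actions each.

\begin{thebibliography}{99}
\bibitem{lattimore2020} T.~Lattimore and C.~Szepesv\'ari, \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem{auer2010} P.~Auer and R.~Ortner, ``UCB revisited: Improved regret bounds for the stochastic multi-armed bandit problem,'' \emph{Periodica Mathematica Hungarica}, vol.~61, 2010.
\bibitem{besson2018} L.~Besson and E.~Kaufmann, ``What doubling tricks can and can't do for multi-armed bandits,'' arXiv:1803.06971, 2018.
\bibitem{degenne2016} R.~Degenne and V.~Perchet, ``Anytime optimal algorithms in stochastic multi-armed bandits,'' in \emph{Proc. ICML}, 2016.
\bibitem{lattimore2016} T.~Lattimore, ``Regret analysis of the anytime optimally confident UCB algorithm,'' arXiv:1603.08661, 2016.
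\bibitem{salomon2014} A.~Salomon and J.-Y.~Audibert, ``Robustness of anytime bandit policies,'' arXiv:1107.4506, 2011.
\bibitem{chang2022} W.~Chang, M.~Jafarnia-Jahromi, and R.~Jain, ``Online learning for cooperative multi-player multi-armed bandits,'' in \emph{Proc. IEEE CDC}, 2022, arXiv:2109.03818.
\bibitem{chang2023} W.~Chang and Y.~Lu, ``Optimal cooperative multiplayer learning bandits with noisy rewards and no communication,'' arXiv:2311.06210, 2023.
\bibitem{nguyen2026} K.~Nguyen, R.~Parada, and W.~Chang, ``Improved multiplayer bandit algorithms for Bernoulli rewards,'' arXiv:2609.26213, 2026.
\bibitem{lugosi2018} G.~Lugosi and A.~Mehrabian, ``Multiplayer bandits without observing collision information,'' arXiv:1808.08416, 2018.
\bibitem{impagliazzo2022} R.~Impagliazzo, R.~Lei, T.~Pitassi, and J.~Sorrell, ``Reproducibility in learning,'' in \emph{Proc. STOC}, 2022.
\bibitem{bubeck2020} S.~Bubeck and T.~Budzinski, ``Coordination without communication: Optimal regret in two players multi-armed bandits,'' in \emph{Proc. COLT}, 2020.
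\bibitem{liu2022} A.~Liu and M.~Sellke, ``The Pareto frontier of instance-dependent guarantees in multi-player multi-armed bandits with no communication,'' in \emph{Proc. COLT}, 2022.
\bibitem{kushilevitz1997} E.~Kushilevitz and N.~Nisan, \emph{Communication Complexity}. Cambridge University Press, 1997.
\end{thebibliography}

\end{document}
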